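\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}
\allowdisplaybreaks

\begin{document}
\title{Linear-quadratic Gaussian Games with Revealing Actions:\\ Exact Equilibria, Scalar Monotone Uniqueness and Frequent Play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-player linear-quadratic Gaussian game of Hambly, Xu and Yang, in which each player measures the state privately and sees the opponent's past actions. We assume that each player can move every coordinate of the state and that terminal costs are positive definite. In this case their certainty-equivalent profile is not a Nash equilibrium once there are two periods. We give a backward recursion which is necessary and sufficient for a revealing linear feedback profile to be an equilibrium against all Borel deviations. For a scalar state we also remove the assumption of linear policies. Under a sign condition there is exactly one equilibrium outcome among all strategies that decrease strictly in the current signal, and it is linear. The condition always holds for symmetric players. Finally, we discretize a continuous-time model with constant coefficients using a small step $\Delta$. The sign condition then holds for arbitrary scalar players. For symmetric players in any dimension, an exact equilibrium exists whose total cost is within $O(\Delta)$ of that of a planner who sees both signals.
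\end{abstract}

\section{Introduction}

Two organizations often steer a quantity that neither can measure exactly, such as a shared resource stock or the terms of a long negotiation. Each has its own data, and each can see what the other does. An action then moves the state and also tells the opponent something about the data behind it. A player who knows that her actions are read in this way has a reason to distort them.

Linear-quadratic Gaussian games are well understood when this motive is absent. This is so when measurements are shared after one step \cite{Basar}, and more generally when common beliefs do not depend on strategies \cite{Gupta}. When it is present, linear equilibria have been characterized by fixed-point equations: for independent types in \cite{Vasal}, for private signals of a static state in \cite{Heydaribeni}, and for a controlled state with unobserved actions in \cite{Babichenko}. Approximate equilibria of zero-sum games with truncated beliefs are computed in \cite{Guan}. These works look for equilibria within a linear class. Excluding nonlinear equilibria is a separate problem, even with a single period; see \cite{Monteiro} for Kyle's model.

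Hambly, Xu and Yang \cite{HXY} consider a controlled state, private measurements and observed actions. Their main theorem \cite[Theorem 3.4]{HXY} assumes that each player uses a linear function of her own state estimate. It asserts that the unique equilibrium uses the gains of the full-information game. The argument relies on the statement, in \cite[Theorem 2.4]{HXY}, that a player expects the opponent's estimate to equal her own. This holds at time $0$. It fails later, because the opponent also puts weight on what has become public. Section \ref{sec:example} gives a two-period counterexample to the theorem within its own class of policies. A stronger theorem therefore has to start from a different equilibrium.

\paragraph{Our Contributions.} We treat the case where each player can move every coordinate of the state and terminal costs are positive definite.
\begin{enumerate}
\item Theorem \ref{thm:NE} gives, in any dimension, a backward recursion that is necessary and sufficient for a revealing linear feedback profile to be an equilibrium against all Borel deviations. It adds one matrix per player to the coupled Riccati system.
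\item Theorem \ref{thm:unique} removes the linearity assumption for a scalar state. Under a sign condition, the game has exactly one equilibrium outcome among strategies that decrease strictly in the current signal. These strategies may be discontinuous and may depend on the whole history. The condition holds for all symmetric games and all horizons. It cannot be dropped.
\item Theorem \ref{thm:frequent} concerns constant-coefficient games with a short period $\Delta$. Every such scalar game satisfies the sign condition, and we identify the limit. For symmetric players in any dimension we construct an exact equilibrium which attains the \emph{cooperative} optimum up to $O(\Delta)$. The horizon, the noise and the coupling need not be small.
\end{enumerate}
The last two results are the main ones, and to our knowledge they are new. We do not treat players with fewer controls than state coordinates, which \cite{HXY} also allows. We claim no uniqueness for a vector state.

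Several of the ideas have precedents. Theorem \ref{thm:NE} is in the spirit of \cite{Vasal,Heydaribeni}, and its additional matrix plays the role of the information wedge of \cite{Babichenko}. The passage from incentive constraints to a differential equation is due to Mailath \cite{Mailath87}, who studied simultaneous signaling in \cite{Mailath89}. Our bounds on extreme slopes resemble the bounds on extreme strategies in \cite{MR}. It is known that the wish to influence a partner's beliefs can offset free riding \cite{Hermalin,CHK}. The closest result of this kind that we know is \cite{Cetemen}, which obtains approximate efficiency in long partnerships with a fixed unknown productivity and noisily observed effort.

\section{Problem Set-up}

Players $P$ and $E$ choose $u_t^P,u_t^E\in\R^n$, and the state $x_t\in\R^n$ follows
\begin{equation}
x_{t+1}=A_tx_t+u_t^P+u_t^E+w_t,\qquad 0\le t\le T-1.
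\end{equation}
Throughout, $i$ denotes a player and $j$ her opponent.

\paragraph{Information Structure.} Player $i$ privately observes $z_t^i=x_t+w_t^i$. As in \cite{HXY}, $z_0^i$ is her initial estimate. When $z_0^i=\zeta$ she uses the law $\mathbb P^i_\zeta$ under which $x_0=\zeta-w_0^i$ and the noises are distributed as in Assumption \ref{ass:model}. A \emph{strategy} is a sequence of Borel maps
\[
u_t^i=\gamma_t^i(z_0^i,\dots,z_t^i,\ u_0^P,u_0^E,\dots,u_{t-1}^P,u_{t-1}^E).
\]
We write $z_{<t}$ for the signals of both players before time $t$.

\paragraph{Cost Function.} Player $i$ minimizes $\E^i_\zeta[\mathcal C^i]$, where
\[
\mathcal C^i=x_T^\top Q_T^ix_T+\sum_{t=0}^{T-1}\big(x_t^\top Q_t^ix_t+(u_t^i)^\top R_t^iu_t^i\big).
\]
A profile is a \emph{Nash equilibrium} if, for each $i$ and almost every $\zeta$, all actions are square integrable under $\mathbb P^i_\zeta$ and no other strategy gives player $i$ a lower expected cost. The equilibria we construct have this property for every $\zeta$.

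\begin{Assumption}[Parameters and Noise]\label{ass:model}
The variables $w_t\sim\mathcal N(0,W_t)$ and $w_t^i\sim\mathcal N(0,G_t^i)$ are mutually independent. The matrices $W_t,G_t^i,R_t^i,Q_T^i$ are positive definite, and $Q_t^i$ is positive semi-definite for $t<T$.
\end{Assumption}

This assumption is in force throughout. The game is \emph{symmetric} if $Q_t^i,R_t^i,G_t^i$ do not depend on $i$. The signals remain private in that case.

\begin{Remark}
This is the game of \cite{HXY} with invertible input matrices $B_t^i$ and observation matrices $H_t^i$, after a change of variables. The equilibria we construct carry over when these matrices are rectangular of rank $n$. Each player reduces her signal to its generalized least-squares estimate of $x_t$, produces a given $B_t^iu_t^i$ at least cost, and reacts only to $B_t^ju_t^j$. The discarded part of the signal is independent noise, which does not affect Lemma \ref{lem:DPP} below.
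\end{Remark}

\subsection{Sufficient Statistics}

Set $\Omega_0=0$ and $\Lambda_t^i=(G_t^i)^{-1}$, and define
\begin{align*}
\Sigma_t&=(\Omega_t+\Lambda_t^P+\Lambda_t^E)^{-1},& \Omega_{t+1}&=(A_t\Sigma_tA_t^\top+W_t)^{-1},\\
K_t^i&=(\Omega_t+\Lambda_t^i)^{-1}\Lambda_t^i,& J_t^i&=\Sigma_t(\Omega_t+\Lambda_t^i).
\end{align*}
Then $K_0^i=I$, the matrix $I-K_t^i$ is invertible for $t\ge1$, and
\begin{equation}\label{eq:JK}
J_t^i+J_t^jK_t^j=I.
\end{equation}
The \emph{pooled prediction} $\xi_t$ and the \emph{private innovations} $\theta_t^i$ are given by $\xi_0=0$ and
\begin{equation}\label{eq:xi}
\theta_t^i=K_t^i(z_t^i-\xi_t),\qquad \xi_{t+1}=A_t(\xi_t+J_t^P\theta_t^P+J_t^E\theta_t^E)+u_t^P+u_t^E.
\end{equation}

\begin{Lemma}\label{lem:filter}
The following hold under $\mathbb P^i_\zeta$, for any strategies.
\begin{enumerate}
\item[(i)] For $t\ge1$, the error $x_t-\xi_t$ is $\mathcal N(0,\Omega_t^{-1})$ and independent of $z_{<t}$. The pair $(\theta_t^P,\theta_t^E)$ is independent of $z_{<t}$, with a fixed nondegenerate centered Gaussian law.
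\item[(ii)] For $t\ge0$, given $(z_{<t},z_t^i)$, the state has mean $\widehat x_t^i=\xi_t+\theta_t^i$, and $\theta_t^j$ is Gaussian with mean $K_t^j\theta_t^i$ and a fixed positive definite covariance.
\end{enumerate}
\end{Lemma}

\begin{proof}
Actions are Borel functions of the signals received so far, so the Kalman filter with known inputs applies to the pooled signals. It starts from $x_0\sim\mathcal N(z_0^i,G_0^i)$, which is the update of a prior with precision $\Omega_0=0$. Updating with $z_t^i$ alone gives the mean $\xi_t+\theta_t^i$. Updating with both signals gives covariance $\Sigma_t$ and mean $\xi_t+J_t^P\theta_t^P+J_t^E\theta_t^E$. The remaining claims follow from $\theta_t^j=K_t^j(x_t-\xi_t+w_t^j)$.
\end{proof}

Thus player $i$ expects the opponent's estimate to be $\xi_t+K_t^j(\widehat x_t^i-\xi_t)$, where \cite{HXY} uses $\widehat x_t^i$. The lemma also shows that the signals other than $z_0^i$ have a positive joint density. So a property holds $\mathbb P^i_\zeta$-almost surely for almost every $\zeta$ exactly when it holds for Lebesgue-almost every signal sequence.

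\section{Equilibrium Solution}

A \emph{revealing linear profile} is given by matrices $F_t^i$ and invertible matrices $L_t^i$. Both players compute a public prediction $\mu_t$ from the actions, by $\mu_0=0$ and
\begin{equation}\label{eq:mu}
r_t^i=-(L_t^i)^{-1}(u_t^i+F_t^i\mu_t),\qquad \mu_{t+1}=A_t(\mu_t+J_t^Pr_t^P+J_t^Er_t^E)+u_t^P+u_t^E.
\end{equation}
Their strategies are
\begin{equation}\label{eq:strategy}
u_t^i=-F_t^i\mu_t-L_t^iK_t^i(z_t^i-\mu_t).
\end{equation}
We call $r_t^i$ the \emph{report} of player $i$. If nobody deviates, then $r_t^i=\theta_t^i$, $\mu_t=\xi_t$ and $u_t^i=-F_t^i\xi_t-L_t^i(\widehat x_t^i-\xi_t)$. The policies of \cite{HXY} are the case $L=F$. The matrices $F_0^i$ play no role. We put
\[
\Phi_t=A_t-F_t^P-F_t^E,\qquad M_t^i=A_t-L_t^i-L_t^jK_t^j .
\]

\subsection{Dynamic Programming Principle}

Let player $j$ follow \eqref{eq:strategy}, and let player $i$ use any strategy. Player $i$ can recover $z_t^j$ from $u_t^j$, so her information at time $t$ is $(z_{<t},z_t^i)$. In particular she knows the \emph{distortion} $d_t=\mu_t-\xi_t$. Since $r_t^j=\theta_t^j-K_t^jd_t$, equations \eqref{eq:JK}, \eqref{eq:xi} and \eqref{eq:mu} give
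\begin{equation}\label{eq:d}
d_{t+1}=A_tJ_t^i(d_t+r_t^i-\theta_t^i).
\end{equation}

\begin{Lemma}[Dynamic Programming Principle]\label{lem:DPP}
For $t\ge1$, player $i$'s least expected cost from time $t$ onward, given $z_{<t}$, is $V_t(\xi_t,d_t)$, where
\begin{equation}\label{eq:V}
V_t(\xi,d)=\xi^\top S_t^i\xi-2d^\top D_t^i\xi+d^\top N_t^id+c_t^i
\end{equation}
is convex, $S_T^i=Q_T^i$ and $D_T^i=N_T^i=0$. A strategy is optimal if and only if, at every $t\ge0$, it almost surely selects the unique minimizer $u_t^*$ of
\begin{equation}\label{eq:stage}
u\mapsto u^\top R_t^iu+\E\big[V_{t+1}(\xi_{t+1},d_{t+1})\mid z_{<t},z_t^i\big],
\end{equation}
where the next state is computed with $u_t^i=u$. This minimizer is linear in $(\xi_t,d_t,\theta_t^i)$.
\end{Lemma}

\begin{proof}
The pair $(\xi_{t+1},d_{t+1})$ is linear in $(\xi_t,d_t,\theta_t^P,\theta_t^E,u_t^i)$. Let $V_T=\xi^\top Q_T^i\xi+\Tr(Q_T^i\Omega_T^{-1})$. For $1\le t<T$, let $V_t$ be $\xi^\top Q_t^i\xi+\Tr(Q_t^i\Omega_t^{-1})$ plus the expectation over $\theta_t^i$ of the minimum of \eqref{eq:stage}. By Lemma \ref{lem:filter} and induction, $V_t$ is a positive semi-definite form plus a constant. Also \eqref{eq:stage} exceeds its minimum by $(u-u_t^*)^\top\widetilde R_t(u-u_t^*)$, for a fixed $\widetilde R_t\succeq R_t^i$ and a linear $u_t^*$.

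A strategy of finite cost has square integrable actions, so we may telescope. Its cost equals a term depending only on $\zeta$ plus the sum of the expected excesses. This proves the lemma.
\end{proof}

\subsection{Nash Equilibrium}

Starting from $S_T^i=Q_T^i$ and $D_T^i=0$, consider for $i=P,E$ the backward recursion
\begin{subequations}\label{eq:rec}
\begin{align}
\Theta_t^i&=(R_t^i)^{-1}\Big[S_{t+1}^i+\big(A_tJ_t^i(L_t^i)^{-1}\big)^\top D_{t+1}^i\Big],& L_t^i&=\Theta_t^iM_t^i,\label{eq:recL}\\
Y_t^i&=S_{t+1}^i+(\Theta_t^i)^\top R_t^i\Theta_t^i,& F_t^i&=\Theta_t^i\Phi_t,\label{eq:recF}\\
S_t^i&=Q_t^i+\Phi_t^\top Y_t^i\Phi_t,& D_t^i&=(M_t^i-\Phi_t)^\top Y_t^i\Phi_t.\label{eq:recS}
\end{align}
\end{subequations}
At $t=0$ only \eqref{eq:recL} is imposed.

\begin{Theorem}[Nash Equilibrium]\label{thm:NE}
A revealing linear profile is a Nash equilibrium if and only if it solves \eqref{eq:rec}. In that case the matrices $S_t^i,D_t^i$ of \eqref{eq:rec} are those of \eqref{eq:V}. If $T\ge2$, no revealing linear profile with $L=F$ is a Nash equilibrium.
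\end{Theorem}

\begin{Remark}
If $D_{t+1}^i$ is replaced by zero, the equations for $F$ and $S$ are the coupled Riccati system of \cite{HXY}, with the opposite sign convention for the gains. There are thus two corrections. The difference between $L$ and $F$ comes from second-order beliefs. The matrix $D$ measures the gain from distorting the opponent's prediction.
\end{Remark}

\begin{proof}
Let $S_t^i,D_t^i$ denote the coefficients in \eqref{eq:V}, and define $\Theta_t^i,Y_t^i$ from them. Suppose $d_t=0$ and player $i$ takes the action \eqref{eq:strategy}. Then $d_{t+1}=0$. By Lemma \ref{lem:filter} and \eqref{eq:JK}, the conditional mean of $\xi_{t+1}$ is $\Phi_t\xi_t+M_t^i\theta_t^i$. The derivatives of $\xi_{t+1}$ and $d_{t+1}$ in $u_t^i$ are $I$ and $-A_tJ_t^i(L_t^i)^{-1}$. Hence this action minimizes \eqref{eq:stage} if and only if
\begin{equation}\label{eq:FOC}
F_t^i\xi_t+L_t^i\theta_t^i=\Theta_t^i(\Phi_t\xi_t+M_t^i\theta_t^i).
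\end{equation}

We next show that \eqref{eq:recL} and \eqref{eq:recF} at a time $t\ge1$ imply \eqref{eq:recS}. For any $d_t$, consider the \emph{correcting report} $r_t^i=\theta_t^i-d_t$. It gives $d_{t+1}=0$ by \eqref{eq:d}. With $\eta=\Phi_t\xi_t-(M_t^i-\Phi_t)d_t$, it also gives
\[
u_t^i=-\Theta_t^i\eta-L_t^i\theta_t^i,\qquad \xi_{t+1}=\eta+\sum_{k=P,E}(A_tJ_t^k-L_t^k)\theta_t^k .
\]
If play is optimal afterwards, the expected cost given $z_{<t}$ is therefore
\begin{equation}\label{eq:correct}
\xi_t^\top Q_t^i\xi_t+\eta^\top Y_t^i\eta+\text{constant}.
\end{equation}
The correcting action and $u_t^*$ are linear in $(\xi_t,d_t,\theta_t^i)$, and they agree when $d_t=0$. Their difference thus depends only on $d_t$. So \eqref{eq:correct} exceeds $V_t$ by a quadratic form in $d_t$ alone, and comparing the other coefficients gives \eqref{eq:recS}.

Suppose that the profile solves \eqref{eq:rec}. By backward induction its matrices $S_t^i,D_t^i$ are those of \eqref{eq:V}. Then \eqref{eq:FOC} holds along the path of play, and Lemma \ref{lem:DPP} shows that the profile is an equilibrium.

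Conversely, in an equilibrium \eqref{eq:FOC} holds for almost every signal sequence. Varying $\theta_t^i$ gives $L_t^i=\Theta_t^iM_t^i$, so $\Theta_t^i$ and $M_t^i$ are invertible. It follows that $(F_t^i-\Theta_t^i\Phi_t)\xi_t=0$ almost everywhere. For $t\ge1$, condition on $(z_{<t-1},z_{t-1}^i)$ and vary $\theta_{t-1}^i$. This gives $(F_t^i-\Theta_t^i\Phi_t)M_{t-1}^i=0$. Hence \eqref{eq:recF} holds, and so does \eqref{eq:recS}.

Finally, $L_1=F_1$ in an equilibrium would force $M_1^i=\Phi_1$. This says $L_1^j(I-K_1^j)=0$, which is impossible.
\end{proof}

\section{Nonlinear Strategies in the Scalar Setting}

In this section $n=1$ and $A_t>0$. Any nonzero $A_t$ can be made positive by changing the signs of states, signals and actions. A strategy is \emph{monotone} if each $\gamma_t^i$ is strictly decreasing in $z_t^i$ when its other arguments are fixed. A \emph{monotone equilibrium} is a Nash equilibrium in which both strategies are monotone. Deviations remain unrestricted.

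For $R,S>0$ and $C\ge0$, define
\begin{equation}\label{eq:psi}
\psi(\ell)=\ell+\frac{R\ell^2}{S\ell+C}\quad(\ell>0),\qquad\psi(0)=0.
\end{equation}
Let $\phi$ be the inverse of $\psi$ on $[0,\infty)$, extended by zero to $[-\infty,0)$. Since $\psi(\ell)-\ell$ is strictly increasing,
\begin{equation}\label{eq:contract}
0\le\phi(\alpha)-\phi(\alpha')<\alpha-\alpha'\qquad\text{for }\alpha>\alpha'.
\end{equation}
At time $t$ we write $\psi_i,\phi_i$ for these functions with $(R,S,C)=(R_t^i,\,S_{t+1}^i,\,A_tJ_t^iD_{t+1}^i)$.

Suppose that $S_{t+1}^i>0$ and $D_{t+1}^i\ge0$ for both players. For positive $L_t^P,L_t^E$, equation \eqref{eq:recL} is equivalent to
\begin{equation}\label{eq:Lfix}
L_t^i=\phi_i(A_t-K_t^jL_t^j),\qquad i=P,E.
\end{equation}
The right-hand side maps $[0,A_t]^2$ continuously into itself, so there is a solution. It satisfies $L_t^i\le\phi_i(A_t)<A_t$, and it is therefore positive because $K_t^j\le1$. It is the only positive solution, by \eqref{eq:contract}. Then $\Theta_t^i,M_t^i>0$, and \eqref{eq:recF} has a unique solution, with $\Phi_t=A_t/(1+\Theta_t^P+\Theta_t^E)>0$. Hence $S_t^i>0$. We call this the \emph{positive solution}. It can be continued backward for as long as $D^P$ and $D^E$ stay nonnegative.

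Dropping the time index, the equations $(1+\Theta^i)M^i+K^j\Theta^jM^j=A$ give
\[
M^i=A\,\frac{1+(1-K^j)\Theta^j}{1+\Theta^P+\Theta^E+(1-K^PK^E)\Theta^P\Theta^E}.
\]
Since $D_t^i$ has the sign of $M_t^i-\Phi_t$, we obtain
\begin{equation}\label{eq:sign}
D_t^i\ge0\quad\Longleftrightarrow\quad K_t^j(1-K_t^i)\Theta_t^i\le(1-K_t^j)(1+\Theta_t^j).
\end{equation}

\begin{Assumption}[Sign Condition]\label{ass:sign}
The positive solution has $D_t^P,D_t^E\ge0$ for $t=T-1,\dots,1$.
\end{Assumption}

\begin{Theorem}[Existence and Uniqueness]\label{thm:unique}
Let $n=1$ and $A_t>0$ for all $t$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass:sign}, the positive solution defines a monotone equilibrium. In every monotone equilibrium, the actions along the path of play are
\begin{equation}\label{eq:outcome}
u_t^i=-F_t^i\xi_t-L_t^i\theta_t^i
\end{equation}
for almost every signal sequence, where $F,L$ is the positive solution.
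\item[(ii)] Assumption \ref{ass:sign} holds in every symmetric game.
\item[(iii)] Suppose that, going backward, the sign condition first fails at time $t+1\ge1$. If $R_t^P$ and $R_t^E$ are replaced by sufficiently large numbers, the game has no monotone equilibrium.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Case (iii) does occur. At time $T-1\geq1$ we have $\Theta^i=Q_T^i/R_{T-1}^i$, so the inequality in \eqref{eq:sign} fails for $i=P$ when $G_{T-1}^E$ is small enough. Some restriction on strategies is also needed in (i): the symmetric game of Section \ref{sec:example} has a second equilibrium, which is not monotone.
\end{Remark}

The proof rests on the following lemma, which is proved in Appendix \ref{app:slope}.

\begin{Lemma}[Slope Bounds]\label{lem:slope}
Let $R,S>0$ and $N\in\R$, and suppose that $C>0$ or $C=N=0$. Let $f\in C^1(\R)$ have $\sup f'<\infty$, and let $g:\R\to\R$ be strictly increasing. Put
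\begin{equation}\label{eq:c}
c(r,\theta)=Rg(r)^2+S\big(f(\theta)-g(r)\big)^2-2C(r-\theta)\big(f(\theta)-g(r)\big)+N(r-\theta)^2 .
\end{equation}
If $c(\theta,\theta)\le c(r,\theta)$ for almost every $(r,\theta)$, then every difference quotient of $g$ lies between $\phi(\inf f')$ and $\phi(\sup f')$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Existence in (i) follows from Theorem \ref{thm:NE}, and the strategies are monotone since $L_t^iK_t^i>0$. For (ii), the positive solution of a symmetric game is symmetric, by uniqueness. For $t\ge1$ the inequality in \eqref{eq:sign} then reduces to $K_t\Theta_t\le1+\Theta_t$, which is true.

Now fix any monotone equilibrium $\gamma$. Its actions along the path of play are Borel functions of the signal sequence. By strict monotonicity, each player can recover the opponent's past signals from the actions, one at a time and in a Borel way. We prove \eqref{eq:outcome} by backward induction. Assume that it holds at all times after $t$.

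\emph{Step 1: the incentive constraint.} Fix $z_{<t}$, and write $u_t^i=-g_i(\theta_t^i)$. The function $g_i$ is strictly increasing. By Lemma \ref{lem:filter}, for some $\sigma>0$ and a standard normal $\varepsilon$, player $i$'s conditional mean of $\xi_{t+1}-u_t^i$ at $\theta_t^i=\theta$ is
\begin{equation}\label{eq:f}
f_i(\theta)=A_t(\xi_t+\theta)-\E\,g_j(K_t^j\theta+\sigma\varepsilon).
\end{equation}
For almost every $z_{<t}$, square integrability of the actions makes this integral converge absolutely for almost every $\theta$. Up to a Gaussian factor it is a Laplace transform in $\theta$. It therefore converges everywhere, and $f_i$ is smooth.

Fix $\delta\in\R$ and a Borel set of values of $(z_{<t},z_t^i)$. On this set, let player $i$ deviate by running $\gamma^i$ on altered signals:
\begin{itemize}
\item at time $t$ she adds $\delta/K_t^i$ to her signal;
\item at time $t+1$, if $t+1<T$, she adds $d-d/K_{t+1}^i$, where $d=A_tJ_t^i\delta$;
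\item at later times she uses her true signals.
\end{itemize}
Both players then act as they would along the path of play for the altered signal sequence. The alterations are translations, so this sequence has an absolutely continuous law, and the induction hypothesis applies to it.

Thus after time $t$ the actions are given by \eqref{eq:mu}--\eqref{eq:strategy}, applied to the altered signals and started from $\mu_{t+1}=\xi_{t+1}+d$. The second alteration is exactly the correcting report. By \eqref{eq:correct}, the expected cost from time $t+1$ onward is
\[
S_{t+1}^i\xi_{t+1}^2-2D_{t+1}^id\,\xi_{t+1}+Y_{t+1}^i(M_{t+1}^i-\Phi_{t+1})^2d^2+\text{constant},
\]
where the terms in $d$ are absent if $t+1=T$. The coefficient of $d^2$ vanishes whenever $D_{t+1}^i=0$.

The conditional variance of $\xi_{t+1}$ does not depend on $\delta$. So, up to terms free of $\delta$, the conditional cost of the deviation is $c(\theta+\delta,\theta)$. Here $c$ is \eqref{eq:c} with $f=f_i$, $g=g_i$, $(R,S,C)=(R_t^i,S_{t+1}^i,A_tJ_t^iD_{t+1}^i)$, and a constant $N$ which vanishes if $C=0$. The set on which $c(\theta+\delta,\theta)<c(\theta,\theta)$ must be null, since otherwise deviating on it would be profitable. By Fubini's theorem, for almost every $z_{<t}$,
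\begin{equation}\label{eq:IC}
c(\theta,\theta)\le c(r,\theta)\quad\text{for almost every }(r,\theta).
\end{equation}
This step has not used the sign of $D_{t+1}^i$.

\emph{Step 2: linearity.} Let $\underline\ell_i\ge0$ and $\overline\ell_i$ be the infimum and supremum of the difference quotients of $g_i$. By \eqref{eq:f},
\[
A_t-K_t^j\overline\ell_j\le f_i'\le A_t-K_t^j\underline\ell_j\le A_t .
\]
Lemma \ref{lem:slope} gives $\overline\ell_i\le\phi_i(A_t)<\infty$ for both players, and then
\[
\overline\ell_i-\underline\ell_i\le\phi_i(A_t-K_t^j\underline\ell_j)-\phi_i(A_t-K_t^j\overline\ell_j).
\]
By \eqref{eq:contract}, the right-hand side is either zero or strictly smaller than $\overline\ell_j-\underline\ell_j$. This holds for both players, so both differences are zero. Hence $g_i(\theta)=\ell_i\theta+b_i$, and the slopes solve \eqref{eq:Lfix}. So $\ell_i=L_t^i$.

The first-order condition in \eqref{eq:IC} now reads $g_i=\Theta_t^i(f_i-g_i)$. At $\theta=0$ it gives $b_i=\Theta_t^i(A_t\xi_t-b_P-b_E)$, whose only solution is $b_i=F_t^i\xi_t$. This completes the induction and proves (i).

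\emph{Step 3: proof of (iii).} The inequality in \eqref{eq:sign} cannot fail for both players. If it did, multiplying the two failures would give $K^PK^E\Theta^P\Theta^E>(1+\Theta^P)(1+\Theta^E)$. So we may suppose that $D_{t+1}^P<0\le D_{t+1}^E$.

In a monotone equilibrium the induction above reaches time $t+1$, and \eqref{eq:IC} holds at time $t$. Write $a=A_t$. Lemma \ref{lem:slope} applies to player $E$ and gives $\overline\ell_E\le\epsilon$, where $\epsilon=\phi_E(a)\to0$ as $R_t^E\to\infty$.

From now on all symbols refer to player $P$. We have $a-\epsilon\le f'\le a$. Since $M_{t+1}>0$, equation \eqref{eq:recS} gives $D_{t+1}>-S$, so $-aS<C<0$. For small $\epsilon$ it follows that $0\le Sf'+C\le aS+C$.

Replace $g$ by its right-continuous version. By taking limits, \eqref{eq:IC} then holds for all $(r,\theta)$. Let $v(\theta)=c(\theta,\theta)=Rg^2+S(f-g)^2$. We have $v(\theta')-v(\theta)\le c(\theta,\theta')-c(\theta,\theta)$ for all $\theta,\theta'$. So $v$ is locally Lipschitz, and $v'=2(Sf'+C)(f-g)$ almost everywhere. Thus $|v'|\le2(aS+C)\sqrt{v/S}$. On the other hand $v\ge\frac{RS}{R+S}f^2$. Comparing the growth rates of $\sqrt v$ as $\theta\to\infty$ gives
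\[
(a-\epsilon)\sqrt{\frac{RS}{R+S}}\le a\sqrt S+\frac{C}{\sqrt S}.
\]
Since $C<0$, this is false when $R=R_t^P$ and $R_t^E$ are large.
\end{proof}

\section{Frequent Actions}

Fix a horizon $\tau>0$, put $\Delta=\tau/T$, and let
\begin{equation}\label{eq:scaling}
A_t=I+\Delta\sA,\quad W_t=\Delta\mathsf W,\quad Q_t^i=\Delta\sQ^i,\quad R_t^i=\sR^i/\Delta\quad(t<T),\qquad G_t^i=\mathsf G^i/\Delta\quad(t\ge1).
\end{equation}
The matrices $\sA,\mathsf W,\sQ^i,\sR^i,\mathsf G^i,G_0^i,Q_T^i$ are fixed, and are restricted only by Assumption \ref{ass:model}. This is the usual discretization of a continuous-time game with control rates $u_t^i/\Delta$. Constants in $O(\cdot)$ depend only on these data and on $\tau$. We write $\epsilon_t=\Delta+2^{t-T}$.

\begin{Theorem}[Frequent Actions]\label{thm:frequent}
Under \eqref{eq:scaling}, the following hold for all sufficiently small $\Delta$.
\begin{enumerate}
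\item[(i)] Let the game be symmetric, with $n$ arbitrary, and let $\sS$ solve
\begin{equation}\label{eq:coop}
-\dot\sS=\sQ+\sA^\top\sS+\sS\sA-4\,\sS\sR^{-1}\sS,\qquad\sS(\tau)=Q_T.
\end{equation}
There is a symmetric revealing linear Nash equilibrium in which $F_t/\Delta$ and $L_t/\Delta$ both equal $2\sR^{-1}\sS(t\Delta)+O(\epsilon_t)$ for $1\le t<T$. In this equilibrium, for every $i$ and $\zeta$,
\begin{equation}\label{eq:efficient}
\E^i_\zeta[\mathcal C^P+\mathcal C^E]\le\inf\E^i_\zeta[\mathcal C^P+\mathcal C^E]+O\big(\Delta(1+|\zeta|^2)\big).
\end{equation}
The infimum is over all pairs of controls that may use the current and past signals of both players.
\item[(ii)] Let $n=1$, with arbitrary players. Then Assumption \ref{ass:sign} holds, so there is exactly one monotone equilibrium outcome. For $S=(S^P,S^E)$ put $s_i=S^i/\sR^i$ and $\ell_i^*(S)=s_i+\sqrt{s_Ps_E}$. Let $\sS=(\sS^P,\sS^E)$ solve
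\begin{equation}\label{eq:lindahl}
-\dot\sS^i=\sQ^i+2\sA\sS^i-\big(\ell_P^*(\sS)+\ell_E^*(\sS)\big)\sS^i,\qquad\sS^i(\tau)=Q_T^i.
\end{equation}
Then $F_t^i/\Delta$ and $L_t^i/\Delta$ both equal $\ell_i^*(\sS(t\Delta))+O(\epsilon_t)$ for $1\le t<T$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
\begin{enumerate}
\item For symmetric players the Riccati system of \cite{HXY} leads to \eqref{eq:coop} with $3$ in place of $4$, and to the gain $\sR^{-1}\sS$ without the factor $2$. The correction is therefore of order one, however small the fixed matrix $\mathsf G$ is. Informally, an extra unit of effort is read as news about the state, and the opponent matches it one period later. Each player then acts as if she chose both controls.
\item The limit in (ii) does not depend on the quality of either player's signals. It satisfies $\sum_i\sS^i/(\sR^i\ell_i^*)=1$, which is Samuelson's condition for an efficient supply of effort given the continuation values. It is an instantaneous Lindahl-type allocation; compare \cite{Roemer}.
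\end{enumerate}
\end{Remark}

\begin{proof}
For $t\ge1$, the operator norms of $\Omega_t$ and $\Omega_t^{-1}$ each satisfy an inequality $a_{t+1}\le(1+O(\Delta))a_t+O(\Delta)$. They are therefore bounded, and $\Omega_{t+1}-\Omega_t=O(\Delta)$. Hence
\begin{equation}\label{eq:Ksmall}
K_t^i=O(\Delta),\qquad J_t^i=I+O(\Delta),\qquad K_{t+1}^i-K_t^i=O(\Delta^2)\qquad(t\ge1).
\end{equation}
Write $(L,F,\Theta,D)=\Delta\,(\ell,f,h,\bar D)$. For $\kappa\ge0$ let $\lambda(\kappa)\ge1$ solve $\lambda^2=\lambda+\kappa$. Steps 1--4 prove (i), and Step 5 proves (ii).

\emph{Step 1: one step of the symmetric recursion.} By \eqref{eq:JK}, $J_t=(I+K_t)^{-1}$. With $S=S_{t+1}$, $\bar D=\bar D_{t+1}$, $K=K_t$ and $A=I+\Delta\sA$, the recursion becomes
\begin{gather}
h=\ell\big(A-\Delta\ell(I+K)\big)^{-1},\qquad f=(I+2\Delta h)^{-1}hA,\qquad \ell^\top\sR h=\ell^\top S+\big(A(I+K)^{-1}\big)^\top\bar D,\label{eq:scaled}\\
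\bar D_t=\big(2f-\ell(I+K)\big)^\top(S+\Delta h^\top\sR h)(A-2\Delta f),\label{eq:scaledD}\\
S_t=S+\Delta\big[\sQ+(\sA-2f)^\top S+S(\sA-2f)+h^\top\sR h\big]+O(\Delta^2),\label{eq:scaledS}
\end{gather}
the last line holding for bounded $S$ and $\ell$. We treat $e=(\Delta,K)$ as a small parameter. At $e=0$ we have $h=f=\ell$ and
\begin{equation}\label{eq:zero}
\ell^\top\sR\ell=\ell^\top S+\bar D,\qquad \bar D_t=\ell^\top S.
\end{equation}
Put $\Pi(S)=S\sR^{-1}S$. If $\bar D=\kappa\Pi(S)$, then \eqref{eq:zero} is solved by $\ell=\lambda\sR^{-1}S$ and $\bar D_t=\lambda\Pi(S)$, where $\lambda=\lambda(\kappa)$. In the variable $X=(\delta\ell)^\top S$, the derivative of $\ell^\top\sR\ell-\ell^\top S$ at this solution is
\begin{equation}\label{eq:lin}
X\mapsto\lambda(X+X^\top)-X.
\end{equation}
This map multiplies symmetric matrices by $2\lambda-1\ge1$ and antisymmetric matrices by $-1$. It is therefore invertible.

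The solution of \eqref{eq:coop} is the value matrix of a linear-quadratic control problem with $Q_T\succ0$, so it is positive definite on $[0,\tau]$. Choose a compact convex set $\mathcal S$ of positive definite matrices whose interior contains its path. Write $\bar D=\kappa\Pi(S)+Z$. By the implicit function theorem and compactness, there is $\rho>0$ such that \eqref{eq:scaled} has a smooth invertible solution
\begin{equation}\label{eq:ell}
\ell(S,\kappa,Z,e)=\lambda(\kappa)\sR^{-1}S+O(|Z|+|e|)
\end{equation}
for $S\in\mathcal S$, $\kappa\in[0,2]$ and $|Z|,|e|\le\rho$. We use the Frobenius norm.

\emph{Step 2: control of the error over $T$ steps.} Set $\kappa_T=0$ and $\kappa_t=\lambda(\kappa_{t+1})$. Then $2-\kappa_t=(2-\kappa_{t+1})/(1+\kappa_t)$, so $0\le2-\kappa_t\le2^{1+t-T}$. Define $Z_t=\bar D_t-\kappa_t\Pi(S_t)$, with symmetric part $Z_t^{\rm s}$ and antisymmetric part $Z_t^{\rm a}$. Note that $Z_T=0$. Let $e_t=(\Delta,K_t)$.

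Fix $t\ge1$, and suppose that $S_k\in\mathcal S$ and $|Z_k|\le\rho$ for all $k>t$. Then Step 1 solves the recursion at every time $k\ge t$, and $S_k-S_{k+1}=O(\Delta)$. The constants below do not depend on $t$.

By \eqref{eq:lin} and Taylor's formula,
\[
Z_k^{\rm s}=\frac{Z_{k+1}^{\rm s}}{2\kappa_k-1}+O(|Z_{k+1}|^2+\Delta).
\]
We have $Z_T=0$, and $2\kappa_k-1\ge\sqrt5$ for $k\le T-2$. If $\rho$ was chosen small enough, it follows that
\begin{equation}\label{eq:sym}
|Z_k^{\rm s}|\le\tfrac34|Z_{k+1}|+O(\Delta).
\end{equation}

The antisymmetric part does not contract, and here we use a cancellation. Let $b(S,\kappa,Z,e)$ be the antisymmetric part of $\bar D_t+\bar D$, computed from \eqref{eq:scaledD} and \eqref{eq:ell}. At $e=0$ this sum equals $\ell^\top\sR\ell$ by \eqref{eq:zero}, and so it is symmetric. Thus $b$ vanishes identically at $e=0$. Hence $b$ and its derivatives in $(S,\kappa,Z)$ are $O(|e|)$. With $\beta_k=b(S_{k+1},2,0,e_k)$ we obtain
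\[
Z_k^{\rm a}=-Z_{k+1}^{\rm a}+\beta_k+O\big(\Delta|Z_{k+1}|+\Delta2^{k-T}\big).
\]
By \eqref{eq:Ksmall}, $\beta_k=O(\Delta)$ and $\beta_k-\beta_{k+1}=O(\Delta^2)$. Pairing consecutive terms shows that $\sum_{m=k}^{T-1}(-1)^{m-k}\beta_m=O(\Delta)$. Therefore
\begin{equation}\label{eq:anti}
|Z_k^{\rm a}|\le O(\Delta)\Big(1+\sum_{m>k}|Z_m|\Big).
\end{equation}
Let $\nu_k=\max_{m\ge k}|Z_m|$. Adding \eqref{eq:sym} and \eqref{eq:anti} gives $\nu_k\le\frac34\nu_k+O(\Delta)(1+\sum_{m>k}\nu_m)$. The discrete Gronwall inequality yields $\nu_t=O(\Delta)$.

\emph{Step 3: existence.} By \eqref{eq:ell}, each of $\ell_k,f_k,h_k$ equals $2\sR^{-1}S_{k+1}+O(\epsilon_k)$ for $k\ge t$. So \eqref{eq:scaledS} is an Euler scheme for \eqref{eq:coop} with local errors $O(\Delta\epsilon_k)$. These errors sum to $O(\Delta)$, and thus $S_t=\sS(t\Delta)+O(\Delta)$. For small $\Delta$ we conclude that $S_t\in\mathcal S$ and $|Z_t|\le\rho$. The induction therefore runs down to $t=1$.

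At $t=0$ we have $K_0=I$. As $\Delta\to0$, the last equation of \eqref{eq:scaled} tends to $\ell^\top\sR\ell=\ell^\top\sS(0)+\Pi(\sS(0))$. This is \eqref{eq:zero} with $\kappa=1$, so the implicit function theorem gives a bounded invertible $\ell_0$. By Theorem \ref{thm:NE}, the resulting profile is a Nash equilibrium.

\emph{Step 4: efficiency.} A planner who minimizes $\frac12(\mathcal C^P+\mathcal C^E)$ with the pooled signals faces a classical linear-quadratic Gaussian problem. Its Riccati recursion is
\[
S_t^{\rm c}=\Delta\sQ+A^\top\big((S_{t+1}^{\rm c})^{-1}+4\Delta\sR^{-1}\big)^{-1}A,\qquad S_T^{\rm c}=Q_T,
\]
so $S_t^{\rm c}=\sS(t\Delta)+O(\Delta)$. Both optimal controls equal $-F_t^{\rm c}\bar x_t$, where $\bar x_t=\xi_t+J_t(\theta_t^P+\theta_t^E)$ and $F_t^{\rm c}=2\Delta\sR^{-1}\sS(t\Delta)+O(\Delta^2)$. By completion of squares, the excess cost of any pair of controls is at most
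\begin{equation}\label{eq:excess}
O(\Delta^{-1})\sum_{t=0}^{T-1}\sum_{k=P,E}\E^i_\zeta|u_t^k+F_t^{\rm c}\bar x_t|^2 .
\end{equation}
For $t\ge1$, \eqref{eq:Ksmall} gives $\E^i_\zeta|\theta_t^k|^2=O(\Delta)$. In equilibrium $\xi_{t+1}=\Phi_t\xi_t+\sum_k(AJ_t-L_t)\theta_t^k$, where $\Phi_t=I+O(\Delta)$ and the innovations are centered and independent of $\xi_t$. Hence $\E^i_\zeta|\xi_t|^2=O(1+|\zeta|^2)$.

For $t\ge1$, the vector $u_t^k+F_t^{\rm c}\bar x_t$ equals $(F_t^{\rm c}-F_t)\xi_t$ plus a combination of the innovations with coefficients $O(\Delta)$. Its second moment is $O(\Delta^2\epsilon_t^2(1+|\zeta|^2)+\Delta^3)$. For $t=0$ the second moment is $O(\Delta^2(1+|\zeta|^2))$. Substituting in \eqref{eq:excess} proves \eqref{eq:efficient}.

\emph{Step 5: proof of (ii).} The solution of \eqref{eq:lindahl} is bounded above by that of the linear equation without the last term. Its rate of decay is then bounded, so it exists and is positive on $[0,\tau]$. Fix a compact rectangle $\mathcal S\subset(0,\infty)^2$ whose interior contains its path.

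Let $t\ge1$. Suppose that $S_{t+1}\in\mathcal S$ and that $\bar D_{t+1}$ lies in a fixed bounded subset of $[0,\infty)^2$. The positive solution satisfies
\[
\sR^i(\ell_t^i)^2=(S_{t+1}^i\ell_t^i+AJ_t^i\bar D_{t+1}^i)M_t^i,\qquad0<M_t^i<A.
\]
So $\ell_t^i$ is bounded and $M_t^i=1+O(\Delta)$. With $s_i=S_{t+1}^i/\sR^i$, it follows that
\[
\ell_t^i=s_i\,\lambda\Big(\frac{\bar D_{t+1}^i}{S_{t+1}^is_i}\Big)(1+O(\Delta)).
\]
In particular $\ell_t^i$ is bounded away from zero. Both $f_t^i$ and $h_t^i$ equal $\ell_t^i+O(\Delta)$, and so $M_t^i-\Phi_t=\Delta(\ell_t^j+O(\Delta))$. Thus
\begin{gather}
\bar D_t^i=S_t^i\ell_t^j(1+O(\Delta))>0,\label{eq:Dpos}\\
S_t^i=S_{t+1}^i+\Delta\big[\sQ^i+2(\sA-\ell_t^P-\ell_t^E)S_{t+1}^i+\sR^i(\ell_t^i)^2\big]+O(\Delta^2).\label{eq:Sscalar}
\end{gather}

One checks directly that $\ell_i^*=s_i\lambda(\ell_j^*/s_i)$, and that $d\log\lambda/d\log\kappa=(\lambda-1)/(2\lambda-1)\in[0,\frac12)$. Hence $\omega_t=\max_i|\log(\ell_t^i/\ell_i^*(S_{t+1}))|$ satisfies
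\[
\omega_t\le\tfrac12\omega_{t+1}+O(\Delta)\qquad(t\le T-2).
\]
Since $\bar D_T=0$, we have $\omega_{T-1}\le\bar\omega$ for a constant $\bar\omega$. For small $\Delta$ the bound $\omega_t\le\bar\omega+1$ then propagates backward, and by \eqref{eq:Dpos} it keeps $\bar D_t$ positive and bounded by a fixed constant. Moreover $\omega_t=O(\epsilon_t)$.

Finally, $\sR^i(\ell_i^*)^2=(\ell_P^*+\ell_E^*)S^i$. So \eqref{eq:Sscalar} is an Euler scheme for \eqref{eq:lindahl} whose local errors sum to $O(\Delta)$. Thus $S_t=\sS(t\Delta)+O(\Delta)$ stays in $\mathcal S$, and the induction reaches $t=1$. Assumption \ref{ass:sign} follows from \eqref{eq:Dpos}, and Theorem \ref{thm:unique} applies.
\end{proof}

\section{Example: a Two-period Game}\label{sec:example}

Take $n=1$, $T=2$, $A_t=R_t^i=G_t^i=Q_2^i=1$, $Q_0^i=Q_1^i=0$ and $W_t=\frac12$. Then $J_0^i=K_1^i=\frac12$.

\paragraph{The Certainty-equivalent Profile.} The Riccati system of \cite{HXY} gives $u_0^i=-\frac2{13}\widehat x_0^i$ and $u_1^i=-\frac13\widehat x_1^i$. At time $1$, player $P$ expects $u_1^E$ to be $-\frac13(\xi_1+\frac12\theta_1^P)$, so her best action is $-\frac13\xi_1-\frac5{12}\theta_1^P$. Her cost from $u_1^P=-\chi\,\widehat x_1^P$ is a constant plus
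\[
2\big(\chi-\tfrac13\big)^2\,\E^P_\zeta[\xi_1^2]+2\big(\chi-\tfrac5{12}\big)^2\,\E^P_\zeta[(\theta_1^P)^2].
\]
For every $\zeta$ this has a negative derivative at $\chi=\frac13$. The deviation stays within the policy class of \cite{HXY}. It takes place at the last decision time, so it does not depend on how the opponent interprets deviations.

\paragraph{The Equilibrium.} The recursion \eqref{eq:rec} gives $F_1=\frac13$, $L_1=\frac25$, $S_1=\frac29$ and $D_1=\frac2{45}$. For a symmetric profile at time $0$ it reduces to $65L_0^2-8L_0-1=0$, with roots $\frac15$ and $-\frac1{13}$. By Theorem \ref{thm:unique}, the only monotone equilibrium outcome is
\[
u_0^i=-\tfrac15\widehat x_0^i,\qquad u_1^i=-\tfrac13\xi_1-\tfrac25(\widehat x_1^i-\xi_1).
\]
By Theorem \ref{thm:NE}, the negative root gives a second equilibrium. In it, both players first push the state away from zero.

\appendix
\section{Slope Bounds}\label{app:slope}

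We prove Lemma \ref{lem:slope}. Put $m=f-g$ and $y=Rg-Sm=(R+S)g-Sf$. With $\delta=r-\theta$ and $q=g(r)-g(\theta)$, the hypothesis reads
\begin{equation}\label{eq:star}
q\big[2y(\theta)+(R+S)q+2C\delta\big]\ge\delta\big[2Cm(\theta)-N\delta\big].
\end{equation}
A set of full measure is dense. So \eqref{eq:star} holds for every $(r,\theta)$ if $g(r)$ and $g(\theta)$ are replaced by any of their one-sided limits.

Suppose first that $C=N=0$. At a continuity point $\theta$, the increment $q$ takes arbitrarily small values of both signs, so $y(\theta)=0$. Hence $g=Sf/(R+S)$ on a dense set, and everywhere by monotonicity. Since $\phi(\alpha)=S\alpha/(R+S)$ for $\alpha\ge0$, the lemma follows. From now on $C>0$.

\paragraph{\underline{Step 1}: Continuity.} The monotone function $g$ is differentiable almost everywhere. At such points \eqref{eq:star} gives
\begin{equation}\label{eq:ODE}
g'y=Cm.
\end{equation}
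Thus $ym\ge0$ almost everywhere, and hence for all one-sided limits. Suppose that $g$ jumps at $\theta$. Applying \eqref{eq:star} with $\delta=0$ in both directions gives $y(\theta+)=-y(\theta-)>0$. Then $m(\theta+)\ge0\ge m(\theta-)$. This is impossible, because $m=f-g$ jumps downward. So $g$ is continuous, and \eqref{eq:star} holds everywhere.

\paragraph{\underline{Step 2}: The zeros of $y$.} Suppose that $y(\theta_0)=0$ and $m(\theta_0)>0$. Near $\theta_0$ we have $y\ge0$. By \eqref{eq:ODE}, $g'$ exceeds any given constant almost everywhere in a small enough neighborhood of $\theta_0$. For $\theta<\theta_0$ we have $g(\theta_0)-g(\theta)\ge\int_\theta^{\theta_0}g'$. So $y=(R+S)g-Sf$ is negative just to the left of $\theta_0$, a contradiction. The case $m(\theta_0)<0$ follows by the symmetry $(\theta,g,f)\mapsto(-\theta,-g,-f)$.

Hence $y=0$ implies $m=0$. Since $Rg=y+Sm$ and $ym\ge0$, the functions $y$ and $g$ have the same sign everywhere. Moreover $|y|\le R|g|\le R|f|$, and $f=0$ wherever $g=0$.

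\paragraph{\underline{Step 3}: An equation for the slope.} Let $y(\theta)\ne0$. Use \eqref{eq:star} together with the same inequality with $r$ and $\theta$ exchanged. They place $q/\delta$ between two quantities which both tend to $Cm(\theta)/y(\theta)$ as $\delta\to0$. So on $\{g\ne0\}$ the derivative $\ell=g'=Cm/y\ge0$ exists, and this formula shows that it is $C^1$. Differentiating $\ell y=Cm$ gives
\begin{equation}\label{eq:riccati}
y\,\ell'=(S\ell+C)(f'-\ell)-R\ell^2=(S\ell+C)\big(f'-\psi(\ell)\big).
\end{equation}

\paragraph{\underline{Step 4}: Confinement.} Let $g(\theta_1)>0$, and write $\{g>0\}=(\theta_0,\infty)$ with $\theta_0\ge-\infty$. For $\theta\in(\theta_0,\theta_1]$ introduce the new variable $s=\int_\theta^{\theta_1}d\theta'/y(\theta')$. It ranges over all of $[0,\infty)$. Indeed, if $\theta_0=-\infty$ then $y\le Rg(\theta_1)$. If $\theta_0$ is finite, then $f(\theta_0)=0$ and $y\le Rf\le R(\theta-\theta_0)\sup f'$. By \eqref{eq:riccati}, $\ell$ is a finite nonnegative solution on $[0,\infty)$ of
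\[
\frac{d\ell}{ds}=(S\ell+C)\big(\psi(\ell)-f'\big).
\]

If $\ell(\theta_1)>\phi(\sup f')$, the right-hand side is at least $(S\ell+C)(\psi(\ell)-\sup f')$. This is positive for $\ell\ge\ell(\theta_1)$ and grows quadratically. So $\ell$ blows up at a finite $s$, which is impossible.

If $\ell(\theta_1)<\phi(\inf f')$, then $\ell$ decreases at a rate of at least $C(\inf f'-\psi(\ell(\theta_1)))>0$. It becomes negative, which is also impossible.

Thus $\phi(\inf f')\le g'\le\phi(\sup f')$ on $\{g>0\}$, and by symmetry on $\{g<0\}$. The function $g$ is continuous and has at most one zero, so its difference quotients obey the same bounds. \qed

\end{document}
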